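\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diam}{diam}

\title{Inverse optimal control for indistinguishable agents with short-range interactions: trajectory statistics without tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse optimal control seeks the cost function that explains an observed behaviour. We study it for a single crowd of $M$ interacting agents with known discrete-time linear dynamics and known quadratic control cost, observed over a finite horizon in noisy, unpaired snapshots. The agents keep a minimum distance. Their unknown state and pair costs obey known smoothness bounds, and the pair cost has finite range but may be strong and nonconvex. We first show that optimality makes the pairing of noiseless snapshots a local, stable function of the snapshots, which does not depend on the cost. We then show that every smooth local average over the trajectories has an unbiased estimator from the noisy snapshots, with variance $O(1/M)$. The noise may be much larger than the spacing of the agents, provided that its law is known and ordinary smooth, such as the Laplace law. Consequently, under the usual rank condition for tracked data, a convex least-squares problem recovers a linearly parameterized cost at the rate $M^{-1/2}$. The results hold for state snapshots. They also hold for position snapshots if the agents start at rest and the cost grows quadratically around the optimum. Finally, examples show that the rate cannot be improved, and that it can fail without the minimum distance or under Gaussian noise, where a modified estimator remains consistent.
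\end{abstract}

\section{Introduction}

Inverse Optimal Control (IOC) goes back to Kalman \cite{kalman}. Given the dynamics of a system and observations of its motion, it asks which cost the motion minimizes. When exact trajectories are available and the cost is linear in its parameters, a standard method is to minimize the residual of the optimality conditions by least squares \cite{keshavarz,molloy}.

For crowds, flocks and cell populations, the data often consist of snapshots in which the individuals cannot be told apart. Zhang and Ringh \cite{zr} introduced this problem for linear-quadratic agents. They showed that a semidefinite program built from the second moments of the snapshots is statistically consistent. Their agents do not interact. They left interactions for future work, together with a convergence rate of $M^{-1/2}$ that their experiments suggested. Yet in a crowd the interaction is usually the object of interest, and it brings three difficulties:
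\begin{enumerate}
\item The estimator of \cite{zr} relies on a quadratic value function. With collision avoidance, the value function depends on all $M$ states and comes from a nonconvex problem.
\item One crowd is one sample. Its trajectories are dependent, and we cannot assume that correlations decay.
\item A short-range interaction acts on the scale of the spacing between agents. If the noise exceeds this scale, the agents cannot in general be tracked.
\end{enumerate}

Later consistency results cover indefinite costs \cite{zr2} and nonlinear systems \cite{wzr,wrz}, using many demonstrations of a single agent. Interactions have been treated in the mean-field limit: see \cite{ll} for identifiability of linear-quadratic games from mean-field trajectories, and \cite{liao} for rates in finite games from state--action trajectories. Outside optimal control, Wei and Lu \cite{weilu} learn interacting diffusions from unlabelled ensembles, with an error that vanishes as the sample grows and the time step shrinks. Hao, Maggioni and Zhong \cite{hao} use steady-state snapshots and leave the noisy case open. To the best of our knowledge, no consistent method is known for IOC with short-range interactions from a fixed number of noisy, unpaired snapshots of one crowd.

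In this work, we give such a method by estimating trajectory statistics without estimating any trajectory. We consider crowds that keep a minimum distance, have a bounded, smooth, finite-range cost, and are optimal against deviations by groups of bounded size. The snapshots show states or, under two further assumptions, only positions. The main contributions are:
\begin{enumerate}[(i)]
\item Without noise, the trajectory of each agent is determined by assignment problems in balls of fixed radius. These problems involve only a priori bounds on the cost, and their answer survives small perturbations (Theorem~\ref{thm:local}).
\item With known ordinary smooth noise of any size, every smooth local trajectory statistic has an unbiased, asymptotically normal estimator with variance $O(1/M)$ (Theorem~\ref{thm:main}). No identifiability assumption is needed.
\item Under the rank condition used for exact trajectories, a convex problem whose size is independent of $M$ recovers the cost parameters at the rate $M^{-1/2}$ (Theorem~\ref{thm:ioc}).
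\item In the worst case this rate is optimal, even with tracking. Without the minimum distance, unpaired data can force an error of order $M^{-1/4}$. With Gaussian noise there may be no polynomial rate, even with tracking (Theorem~\ref{thm:lower}).
\end{enumerate}
Here the crowd grows at bounded density and the noise law is known. In \cite{zr} the initial states come from a fixed distribution and only the noise covariance is known, so our results do not contain theirs.

Several ingredients are classical. Exchanging the ends of optimal paths is the argument behind cyclical monotonicity and Mather's shortening lemma \cite{villani}, and optimal assignment has been used to reconstruct unlabelled motion \cite{brenier}. That a gap in a matching problem permits local computation is familiar from \cite{bayati}. The removal of noise follows deconvolution and corrected-score methods \cite{fan,nakamura}. The new step is to show that an optimal interacting crowd has a gap proportional to the number of wrong links. This makes the pairing rule local enough to be deconvolved.

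Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} treat noiseless and noisy snapshots, respectively. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} $|\cdot|$ is the Euclidean norm or the size of a set, $\|\cdot\|_F$ is the Frobenius norm, $H^+$ is the pseudoinverse of $H$, and $\nabla^2$ is the Laplacian. Random elements are written in bold. The letter $C$ denotes constants that may change from line to line and never depend on $M$ or on the initial states. We call a sequence of random vectors \emph{asymptotically normal} if its bounded-Lipschitz distance to some sequence of centred Gaussian laws with bounded covariances tends to zero. These covariances may be singular and need not converge.

\section{Problem formulation and basic estimates}\label{sec:problem}

Agent $i=1,\ldots,M$ has the state $x_t^i\in\mR^n$, the output $p_t^i\in\mR^d$, and the control sequence $u^i=(u_1^i,\ldots,u_{N-1}^i)$, where $N\ge2$ is fixed. The forward problem is
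\begin{subequations}\label{eq:forward}
\begin{align}
\min_u\quad & J(u)=\frac12\sum_{i=1}^M|u^i|^2+\sum_{t=2}^N\Big(\sum_i q(p_t^i)+\sum_{i<j}w(p_t^i,p_t^j)\Big),\label{eq:cost}\\
\text{s.t.}\quad & x_{t+1}^i=Ax_t^i+Bu_t^i,\qquad p_t^i=Lx_t^i,
\end{align}
\end{subequations}
where $w(p,p')=w(p',p)$. The matrices $A,B,L$ are known. The costs $q,w$ and the deterministic initial states are unknown. From now on, $\bar u$ is the control that the crowd applies and $p_t^i$ are the resulting outputs. At each time $t=1,\ldots,N$ we observe the unordered collection $\{p_t^i+\bm v_t^i\}_{i=1}^M$, where $\bm v_t^i$ is noise.

\begin{assumption}[Sensor]\label{a:sensor}
One of the following holds.
\begin{enumerate}
\item[(S)] \emph{State snapshots:} $L=I$ and $A$ is invertible.
\item[(P)] \emph{Position snapshots:} $L$ is arbitrary, and the agents start at rest, in the sense that $LA^{t-1}x_1^i=Lx_1^i$ for all $t$ and $i$.
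\end{enumerate}
\end{assumption}

\begin{assumption}[Short-range cost]\label{a:cost}
All $p_t^i$ lie in a known, possibly unbounded set $\cS$. Let $\cS_r$ be its open $r$-neighbourhood. For each $r>0$ there is a known number $b(r)$ such that, for arguments in $\cS_r$, the $C^2$ norms of $q$ and $w$ are at most $b(r)$, and $w(p,p')=0$ when $|p-p'|>b(r)$.
\end{assumption}

\begin{assumption}[Minimum distance]\label{a:sep}
For a known $s>0$, we have $|p_t^i-p_t^j|\ge s$ for all $t$ and all $i\ne j$.
\end{assumption}

\begin{assumption}[Optimality]\label{a:opt}
For some $K\ge1$, we have
\begin{equation}\label{eq:opt}
J(u)\ge J(\bar u)+\mu|u-\bar u|^2
\end{equation}
whenever $u^i\neq\bar u^i$ for at most $K$ agents and $\max_i|u^i-\bar u^i|\le K$. Here $\mu=0$ in case (S), and $\mu>0$ is known in case (P).
\end{assumption}

In case (S), every global minimizer of \eqref{eq:forward} satisfies Assumption~\ref{a:opt} for all $K$, whether or not it is unique. In case (P), it suffices that $\bar u$ is stationary and $J$ is $2\mu$-strongly convex along these deviations. We will need only a fixed $K$, independent of $M$.

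For example, let the state consist of a position and a velocity, and let $\cS$ allow all positions and bounded velocities. Then Assumption~\ref{a:cost} admits quadratic velocity costs, bounded smooth terrain costs, and smooth short-range repulsion, attraction and velocity alignment of any strength.

\begin{problem}[IOC for indistinguishable interacting agents]
Given the $N$ unordered snapshots, estimate local statistics of the trajectories, and use them to recover $q$ and $w$.
\end{problem}

It is convenient to remove the free motion. Put $T_t=A^{1-t}$ in case (S) and $T_t=I$ in case (P), and let $z_t^i=T_tp_t^i$. Then
\[
z_t^i=z_1^i+H_t\bar u^i
\]
for known matrices $H_t$, and the same formula describes the response to any other control. Let $H$ be the stack of $H_2,\ldots,H_N$. In case (S) we have, more specifically,
\[
z_{t+1}^i=z_t^i+B_t\bar u_t^i,\qquad B_t:=A^{-t}B.
\]
We call $z_t=(z_t^i)_i$ the $t$th \emph{frame}, and $z^i=(z_t^i)_t$ the \emph{trajectory} of agent $i$. Let $U_t(z_t)$ be the term in parentheses in \eqref{eq:cost}, written in these coordinates. It is a symmetric function of the points of the frame. Assumption~\ref{a:opt} gives the stationarity condition
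\begin{equation}\label{eq:kkt}
\bar u^i+\sum_{t=2}^NH_t^T\nabla_iU_t(z_t)=0,\qquad i=1,\ldots,M.
\end{equation}

In this section and the next, constants depend only on $A,B,L,N,s,b(\cdot)$ and $\mu$. In particular, they do not depend on $K$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{a:sensor}--\ref{a:opt}, the following hold.
\begin{enumerate}[(a)]
\item A ball of radius $r$ contains at most $C(1+r)^d$ points of a frame.
\item $|\nabla_iU_t(z_t)|\le C$, $|\bar u^i|\le C$, and $\bar u^i=H^+(z_t^i-z_1^i)_{t=2}^N$. There is a constant $D\ge1$ such that every trajectory has diameter at most $D-1$.
\item Let $|h^i|\le r$ for all $i$. Let $z'$ be obtained from $z_t+h$ by deleting at most $\omega$ points and inserting equally many distinct points of $z_t$. Then
\[
U_t(z')\le U_t(z_t)+\sum_i\nabla_iU_t(z_t)^Th^i+C_r\sum_i|h^i|^2+C_r\,\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
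Part (a) follows from Assumption~\ref{a:sep} by comparing volumes. Hence each agent interacts with boundedly many others, which bounds $\nabla_iU_t(z_t)$. By \eqref{eq:kkt}, $\bar u^i$ is bounded and lies in the range of $H^T$. This gives (b).

Along the segment from $z_t$ to $z_t+h$, each agent interacts with at most $C_r$ others. The Hessian of $U_t$ therefore has norm at most $C_r$ there, and Taylor's formula gives (c) for $\omega=0$. Now delete and insert the points one at a time. Every intermediate configuration is contained in the union of $z_t+h$ and $z_t$, which has bounded density. Each operation thus changes the cost by at most $C_r$.
\end{proof}

\section{Pairing the snapshots in the noiseless case}\label{sec:noiseless}

We begin with the intuition. If some agents exchange their destinations, the snapshots stay the same, and so does the interaction cost. The true pairing must therefore use the least control energy. Two refinements make this observation local. First, an agent that is sent to a wrong destination violates \eqref{eq:kkt}, so its control can be improved by a fixed amount. Second, an incomplete exchange costs only a bounded amount for each loose end. A region of wrong links can then be competitive only if its boundary is proportional to its volume, and this cannot persist over large distances in $\mR^d$.

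To make this precise, a \emph{window} is a set $\{t,t+1\}$ in case (S), and the set $\{1,\ldots,N\}$ in case (P). Fix a window, and put $E=B_t$ in case (S) and $E=H$ in case (P). Let $\Pi=I-EE^+$.

A \emph{chain} $\tau$ consists of one point from each frame in the window. Let $\Delta\tau$ be the stack of the differences between its later points and its first point. The chain $\tau^i$ formed by the points of agent $i$ is \emph{true}, and all other chains are \emph{false}. A \emph{packing} is a family of disjoint chains. We define the energy and the reward of a chain by
\[
e(\tau)=\tfrac12|E^+\Delta\tau|^2,\qquad \rho(\tau)=P_1-e(\tau)-P_2|\Pi\Delta\tau|,
\]
where $P_1,P_2>0$ are chosen below. For a true chain, $\Pi\Delta\tau^i=0$, and by \eqref{eq:kkt} $e(\tau^i)$ is the control energy that agent $i$ spends in the window.

\begin{lemma}[Linear gap]\label{lem:gap}
There are constants $P_1,P_2,\gamma,K_0>0$ with the following property. Let Assumptions~\ref{a:sensor}--\ref{a:opt} hold with $K\ge K_0$. Let $\mathcal I$ be a set of at most $K$ agents, and let $\sigma$ be a packing of false chains of diameter at most $D+1$, formed from points of these agents. Then
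\begin{equation}\label{eq:gap}
\sum_{\tau\in\sigma}\rho(\tau)\le\sum_{i\in\mathcal I}\rho(\tau^i)-\gamma|\mathcal I|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal I_0\subset\mathcal I$ be the agents that own the first points of the chains in $\sigma$, and put $\omega=|\mathcal I|-|\sigma|\ge0$. We will find $P_2,\gamma,C_0$ such that
\begin{equation}\label{eq:claim}
\sum_{\tau\in\sigma}\big(e(\tau)+P_2|\Pi\Delta\tau|\big)\ge\sum_{i\in\mathcal I}e(\tau^i)+\gamma|\sigma|-C_0\omega .
\end{equation}
Then \eqref{eq:gap} follows with $P_1=C_0+\gamma$. In both cases we construct a control $u$ that differs from $\bar u$ only for agents in $\mathcal I_0$, and by a bounded amount for each. We take $K_0$ to be this bound, so that \eqref{eq:opt} applies.

\emph{Case (S).} The chains in $\sigma$ are $(z_t^i,z_{t+1}^{\pi(i)})$ for $i\in\mathcal I_0$, where $\pi:\mathcal I_0\to\mathcal I$ is injective and $\pi(i)\ne i$. For one such chain $\tau$, write
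\[
j=\pi(i),\qquad \delta=z_t^j-z_t^i,\qquad g=B_t^+\delta,\qquad \lambda^j=\sum_{t'>t}\nabla_jU_{t'}(z_{t'}).
\]
We have $C^{-1}\le|\delta|\le2D$ and $|\lambda^j|\le C$. By \eqref{eq:kkt}, $B_t^T\lambda^j=-\bar u_t^j$. Since $\Delta\tau=B_t\bar u_t^j+\delta$, it follows that
\[
e(\tau)=\tfrac12|\bar u_t^j+g|^2,\qquad \Pi\Delta\tau=\Pi\delta .
\]
Let $0<\eta\le1$. Agent $i$ keeps its controls before time $t$, applies $\bar u_t^j+(1-\eta)g$ at time $t$, and afterwards applies the controls of agent $j$. At each time $t'>t$ it is then located at $z_{t'}^j+h^j$, where
\[
h^j=-\Pi\delta-\eta B_tg,\qquad |h^j|\le2D .
\]
Put $h^j=0$ for $j\notin\pi(\mathcal I_0)$. The new frame at time $t'$ is obtained from $z_{t'}+h$ by deleting the points indexed by $\mathcal I_0\setminus\pi(\mathcal I_0)$ and inserting the points of $z_{t'}$ indexed by $\pi(\mathcal I_0)\setminus\mathcal I_0$. These two sets have the same size, which is at most $\omega$. For the same reason, the control energy after time $t$ changes by at most $C\omega$. Also, $\sum_{i\in\mathcal I\setminus\mathcal I_0}e(\tau^i)\le C\omega$. Lemma~\ref{lem:basic}(c) and \eqref{eq:opt} therefore give
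\[
0\le J(u)-J(\bar u)\le\sum_{\tau\in\sigma}\Big[\tfrac12|\bar u_t^j+(1-\eta)g|^2+(\lambda^j)^Th^j+C|h^j|^2\Big]-\sum_{i\in\mathcal I}e(\tau^i)+C\omega,
\]
with $C$ independent of $\eta$. Now
\begin{align*}
\tfrac12|\bar u_t^j+(1-\eta)g|^2&=e(\tau)-\eta g^T\bar u_t^j-\eta|g|^2+\tfrac12\eta^2|g|^2,\\
(\lambda^j)^Th^j&=-(\lambda^j)^T\Pi\delta+\eta g^T\bar u_t^j .
\end{align*}
The terms $\eta g^T\bar u_t^j$ cancel. Using $|\Pi\delta|^2\le2D|\Pi\delta|$, we see that the bracket is at most
\[
e(\tau)-\eta(1-C_1\eta)|g|^2+C_1|\Pi\delta|
\]
for some $C_1\ge1$. Choose $\eta=1/(2C_1)$ and $P_2=C_1+1$. The bracket is then at most
\[
e(\tau)+P_2|\Pi\Delta\tau|-\big(\tfrac12\eta|g|^2+|\Pi\delta|\big).
\]
Since $\delta=B_tg+\Pi\delta$ and $|\delta|\ge C^{-1}$, the last parenthesis is at least a constant $\gamma>0$. This proves \eqref{eq:claim}.

\emph{Case (P).} If $\tau\in\sigma$ starts at $z_1^i$, let agent $i$ apply $u^i=H^+\Delta\tau$. It then visits the later points of $\tau$, displaced by the components of $-\Pi\Delta\tau$. Let $h$ collect these displacements in a given frame, with zeros at the points not used by $\sigma$. Exactly $\omega$ points of the agents in $\mathcal I$ are unused in this frame, and the $\omega$ agents in $\mathcal I\setminus\mathcal I_0$ keep their trajectories. Thus Lemma~\ref{lem:basic}(c) applies. Since $|\Pi\Delta\tau|\le C$, we obtain
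\[
\mu\sum_{i\in\mathcal I_0}|u^i-\bar u^i|^2\le J(u)-J(\bar u)\le\sum_{\tau\in\sigma}\big(e(\tau)+C_1|\Pi\Delta\tau|\big)-\sum_{i\in\mathcal I}e(\tau^i)+C\omega .
\]
Because $\tau$ is false, the vector $\Delta\tau-\Delta\tau^i=H(u^i-\bar u^i)+\Pi\Delta\tau$ has norm at least $s$. Hence $\mu|u^i-\bar u^i|^2+|\Pi\Delta\tau|\ge\gamma$ for a constant $\gamma>0$. This proves \eqref{eq:claim} with $P_2=C_1+1$.
\end{proof}

We can now define the pairing rule. It makes sense for arbitrary finite frames, which need not have equal sizes. Given a radius $R$ and a centre $a\in\mR^d$, call a chain a \emph{candidate} if its diameter is at most $D$ and all its points are within distance $R$ of $a$. Consider the problem
\begin{equation}\label{eq:local}
\text{maximize}\quad\sum_{\tau\in\sigma}\rho(\tau)\quad\text{over all packings $\sigma$ of candidates.}
\end{equation}
For a chain $\tau$, centre \eqref{eq:local} at the first point of $\tau$. Put $\chi(\tau)=1$ if $\tau$ belongs to every optimal packing, and $\chi(\tau)=0$ otherwise.

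\begin{theorem}[Local and stable pairing]\label{thm:local}
There are constants $R$, $K_*$ and $0<\varepsilon\le1/2$ with the following property. Let Assumptions~\ref{a:sensor}--\ref{a:opt} hold with $K\ge K_*$. Move each point of each frame by at most $\varepsilon$, and compute $\chi$ from the moved frames. Then $\chi(\tau)=1$ if and only if $\tau$ is true.
\end{theorem}

\begin{proof}
Choose $\varepsilon\le1/2$ so small that the move changes the reward of any chain of diameter at most $D+1$ by at most $\gamma/4$. After the move, true chains have diameter at most $D$. Before the move, candidates had diameter at most $D+1$. Since $|\sigma|\le|\mathcal I|$ in Lemma~\ref{lem:gap}, inequality \eqref{eq:gap} holds after the move for packings of false candidates, with $\gamma/2$ in place of $\gamma$. From now on all points are the moved ones.

Centre \eqref{eq:local} at the first point $a$ of a true chain $\tau^{i_0}$, and let $\sigma^*$ be an optimal packing. Call agent $i$ \emph{bad} if $\tau^i\notin\sigma^*$. Let $\mathcal I_r$ be the set of bad agents whose first point in the window is within distance $r$ of $a$, and put $m(r)=|\mathcal I_r|$. By Lemma~\ref{lem:basic}(a),
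\begin{equation}\label{eq:poly}
m(r)\le C_2(1+r)^d .
\end{equation}
We set $K_*=\max\{K_0,C_2(1+R)^d\}$, with $R$ still to be chosen.

Let $0\le r\le R-D$. The true chains of the agents in $\mathcal I_r$ are candidates. Every chain of $\sigma^*$ that contains a point of one of these agents is false. Split those chains into the family $\sigma$ of chains that use only points of agents in $\mathcal I_r$, and the remaining family $\sigma'$. A chain in $\sigma'$ contains a point of an agent $j\notin\mathcal I_r$. This agent is bad, and its first point is within distance $r+3D$ of $a$. The chains are disjoint and each agent has at most $N$ points, so
\[
|\sigma'|\le N\big(m(r+3D)-m(r)\big).
\]
Remove $\sigma\cup\sigma'$ from $\sigma^*$, and add the true chains of $\mathcal I_r$. The result is a packing of candidates. As $\rho\le P_1$, its reward exceeds that of $\sigma^*$ by at least $\gamma m(r)/2-P_1|\sigma'|$. This number cannot be positive. Therefore
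\[
m(r+3D)\ge\Big(1+\frac{\gamma}{2NP_1}\Big)m(r),\qquad 0\le r\le R-D .
\]
If $i_0$ were bad, then $m(0)\ge1$, and hence $m(R)\ge(1+\gamma/(2NP_1))^{\lfloor R/(3D)\rfloor}$. None of $\gamma,P_1,D,C_2$ depends on $R$ or $K$, so we can fix $R$ such that this contradicts \eqref{eq:poly}. Thus every optimal packing contains $\tau^{i_0}$, and consequently no other chain that starts at $a$.
\end{proof}

\begin{remark}[Identifiability]
Two crowds that satisfy the hypotheses of Theorem~\ref{thm:local} with the same bounds, and have the same noiseless snapshots, have the same trajectories up to relabelling. This is so even if their costs differ. In case (S), \eqref{eq:local} is a bipartite matching problem, and hence a linear program whose size is independent of $M$.
\end{remark}

\section{IOC for interacting agents in the noisy case}\label{sec:noisy}

The rule $\chi$ need not give correct links when the noise exceeds $\varepsilon$, and we do not use it to track the noisy points. Instead, we use it to rewrite a trajectory statistic as a smooth function of the noiseless, unordered frames. We then estimate that function without bias. In this section, constants may also depend on the noise law and on the orders and ranges of the statistics.

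\begin{assumption}[Ordinary smooth noise]\label{a:noise}
The $\bm v_t^i$ are independent and identically distributed. Their characteristic function $\varphi$ is known, infinitely differentiable and nowhere zero. For some $\beta\ge0$, the function $1/\varphi$ and each of its derivatives are $O((1+|\xi|)^\beta)$.
\end{assumption}

Examples are noise with independent Laplace or gamma coordinates of any scale, and independent sums of such noise. Fix an integer $\nu$ with $2\nu>\beta+d$. For a function $f$ of several points in $\mR^d$, let $\|f\|_*$ be the largest supremum norm among its derivatives of order at most $2\nu$ in each point, including $f$ itself. We require these derivatives to be continuous.

\begin{definition}[Local trajectory statistic]
Let $f$ be a function of $k$ trajectories with $\|f\|_*<\infty$, which vanishes when its $kN$ points have diameter greater than $R_f$. Then
\begin{equation}\label{eq:F}
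F=\frac1M\sum_{i_1,\ldots,i_k\text{ distinct}}f(z^{i_1},\ldots,z^{i_k})
\end{equation}
is a \emph{local trajectory statistic} of order $k$ and range $R_f$.
\end{definition}

By Lemma~\ref{lem:basic}(b), examples include the mean control energy and smoothly weighted correlations between the controls of neighbours. Both refer to the unknown pairing.

\subsection{Unbiased estimation of trajectory statistics}

Let $\bm y_t^i=z_t^i+T_t\bm v_t^i$ be the observed points in the new coordinates. Define the real function $k_t$ and the operator $\mathcal D_t$ by
\begin{equation}\label{eq:kernel}
\int k_t(\zeta)e^{\mathrm i\xi^T\zeta}d\zeta=\frac{(1+|\xi|^2)^{-\nu}}{\varphi(T_t^T\xi)},\qquad
\mathcal D_tg(y)=\int k_t(\zeta)\,\big((1-\nabla^2)^\nu g\big)(y+\zeta)\,d\zeta .
\end{equation}
All derivatives of this Fourier transform are integrable, so $k_t$ is bounded and decays faster than any power. The convolution of $k_t$ with the law of $T_t\bm v_t^i$ has the transform $(1+|\xi|^2)^{-\nu}$. It is thus the integrable fundamental solution of $(1-\nabla^2)^\nu$, and
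\begin{equation}\label{eq:unbiased}
\mE\big[\mathcal D_tg(z+T_t\bm v_t^i)\big]=g(z)\qquad\text{whenever }\|g\|_*<\infty .
\end{equation}

\begin{lemma}[Removing the noise]\label{lem:debias}
Suppose that Assumption~\ref{a:noise} and the density bound in Lemma~\ref{lem:basic}(a) hold. Fix times $t_1,\ldots,t_l$. Let $g$ be a function of $l$ points with $\|g\|_*<\infty$, which vanishes when their diameter exceeds $R_g$. Let $g^\sharp$ be obtained by applying $\mathcal D_{t_j}$ in the $j$th argument, for every $j$. Let $\mathcal A$ be any deterministic set of $l$-tuples of distinct indices $(t_j,i_j)$. Then $M^{-1}\sum_{\alpha\in\mathcal A}g^\sharp(\bm y_\alpha)$ has mean $M^{-1}\sum_{\alpha\in\mathcal A}g(z_\alpha)$ and variance at most $C\|g\|_*^2/M$. Finitely many such averages, centred and multiplied by $\sqrt M$, are jointly asymptotically normal.
\end{lemma}

\begin{proof}
The points of a tuple carry independent noise, so the formula for the mean follows from \eqref{eq:unbiased}, one argument at a time.

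Let $\bm\zeta_1,\ldots,\bm\zeta_l$ be independent of each other and of the data, with densities proportional to $|k_{t_1}|,\ldots,|k_{t_l}|$. By \eqref{eq:kernel},
\[
|g^\sharp(y)|\le C\|g\|_*\,\mP\big(\diam(y+\bm\zeta)\le R_g\big).
\]
All moments of $\bm\zeta$ are finite. The same holds for the noise, since $\varphi$ is smooth. Put $d_\alpha=\diam z_\alpha$. Jensen's and Markov's inequalities give
\[
s_\alpha:=\big(\mE[g^\sharp(\bm y_\alpha)^2]\big)^{1/2}\le C\|g\|_*(1+d_\alpha)^{-dl-2}.
\]
A given index $(t,i)$ belongs to at most $C(1+r)^{dl}$ tuples with $d_\alpha\le r$. Summing over unit intervals of $d_\alpha$, we get
\[
\sum_{\alpha\ni(t,i),\ d_\alpha\ge r}s_\alpha\le\frac{C\|g\|_*}{1+r},\qquad r\ge0 .
\]
Terms with disjoint tuples are independent. Hence
\begin{equation}\label{eq:tail}
\operatorname{Var}\Big(\sum_{d_\alpha\ge r}g^\sharp(\bm y_\alpha)\Big)\le\sum_{(t,i)}\Big(\sum_{\alpha\ni(t,i),\ d_\alpha\ge r}s_\alpha\Big)^2\le\frac{CM\|g\|_*^2}{(1+r)^2}.
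\end{equation}
The case $r=0$ is the variance bound.

For normality we use the cumulant method \cite{janson}. Fix $r$, and take any linear combination of finitely many sums, each restricted to $d_\alpha<r$. It has $O(M)$ bounded terms, and each tuple meets boundedly many others. A joint cumulant of terms vanishes unless their tuples form a connected family. Thus every cumulant of the combination is $O(M)$. After division by $\sqrt M$, the cumulants of order at least three tend to zero, which gives asymptotic normality of the restricted sums. By \eqref{eq:tail}, the omitted parts, centred and divided by $\sqrt M$, tend to zero in mean square as $r\to\infty$, uniformly in $M$.
\end{proof}

We now come to the main result.

\begin{theorem}[Trajectory statistics without tracking]\label{thm:main}
Let Assumptions~\ref{a:sensor}--\ref{a:noise} hold with $K\ge K_*$. For every local trajectory statistic $F$ there is an estimator $\hat{\bm F}$, computed from the unordered noisy snapshots, such that
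\[
\mE[\hat{\bm F}]=F,\qquad \mE\big[(\hat{\bm F}-F)^2\big]\le\frac{C\|f\|_*^2}{M}.
\]
The estimator depends on $q$ and $w$ only through the a priori bounds. For finitely many fixed functions $f$, the errors $\sqrt M(\hat{\bm F}-F)$ are jointly asymptotically normal.
\end{theorem}

\begin{proof}
Let $a$ be a $k\times N$ array of distinct points whose $t$th column comes from frame $t$. Let $Z$ be any finite collection of further points, each marked with its frame. Compute $\chi$ from the points of $a$ and $Z$, and let $\psi(a;Z)$ be the product of $\chi$ over all rows of $a$ and all windows. This is a Borel function with values in $\{0,1\}$, and it does not depend on the order of $Z$.

Let $\tilde\psi(a;Z)$ be the average of $\psi$ over independent displacements of all points, drawn from a fixed smooth density supported in the ball of radius $\varepsilon$. For each fixed size of $Z$, the function $\tilde\psi$ is smooth and each of its derivatives is bounded. Moreover, it is unchanged by deleting a point of $Z$ whose distance from every point of $a$ exceeds $R+1$. We call such a point \emph{far}.

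Now take $a$ from the noiseless frames, and let $Z_a$ consist of all their other points. By Theorem~\ref{thm:local}, $\tilde\psi(a;Z_a)$ equals one if every row of $a$ is a trajectory, and zero otherwise. Hence
\[
F=\frac1M\sum_af(a)\,\tilde\psi(a;Z_a).
\]
This expression uses no labels, but each term has $NM$ arguments. To reduce their number, use M\"obius inversion:
\[
\tilde\psi(a;Z)=\sum_{S\subset Z}\psi^\circ(a;S),\qquad
\psi^\circ(a;S):=\sum_{S'\subset S}(-1)^{|S|-|S'|}\tilde\psi(a;S').
\]
If $S$ contains a far point, the terms of $\psi^\circ(a;S)$ cancel in pairs. By Lemma~\ref{lem:basic}(a), at most a constant number $l_0$ of the points of $Z_a$ are not far. We therefore have the exact identity
\begin{equation}\label{eq:Ustat}
F=\frac1M\sum_{j=0}^{l_0}\frac1{j!}\sum_{(a,S)}f(a)\,\psi^\circ(a;S),
\end{equation}
where $S$ runs over the ordered $j$-tuples of distinct points of $Z_a$.

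Group the terms by $j$ and by the frames of the entries of $S$. There are boundedly many groups. Each is a sum of one function $g=f\psi^\circ/j!$ over \emph{all} tuples of distinct points from prescribed frames. We have $\|g\|_*\le C\|f\|_*$, and $g$ vanishes when the diameter of its arguments exceeds $R_f+2R+2$.

Define $\hat{\bm F}$ by replacing each $g$ in \eqref{eq:Ustat} with $g^\sharp$, and the noiseless points with the observed ones. Since every sum runs over all tuples from prescribed frames, $\hat{\bm F}$ is unchanged when each snapshot is permuted separately. The claims now follow from Lemma~\ref{lem:debias}.
\end{proof}

Gaussian noise violates the growth condition in Assumption~\ref{a:noise}. Consistency survives.

\begin{proposition}\label{prop:gauss}
In Theorem~\ref{thm:main}, drop the growth condition on $1/\varphi$ and its derivatives, and take $\nu=1$. Then there are estimators with $\mE[(\hat{\bm F}-F)^2]\le\epsilon_M\|f\|_*^2$. Here $\epsilon_M\to0$, and $\epsilon_M$ depends on $f$ only through its order and range.
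\end{proposition}

\begin{proof}
Multiply the Fourier transform in \eqref{eq:kernel} by $\vartheta(\xi/\Lambda)$, where $\Lambda\ge1$ and $\vartheta$ is real, even, smooth and compactly supported, with $\vartheta(0)=1$. The kernels still decay faster than any power, so the variance is at most $C_\Lambda\|f\|_*^2/M$.

The mean of $g^\sharp(\bm y_\alpha)$ is now the integral of $g(z_\alpha+\zeta/\Lambda)$ against a fixed Schwartz function of $\zeta$ with integral one. The difference $g(z_\alpha+\zeta/\Lambda)-g(z_\alpha)$ is at most $C\|g\|_*|\zeta|/\Lambda$ in absolute value, and it vanishes unless $d_\alpha\le R_g+2|\zeta|$. Summing over tuples as in Lemma~\ref{lem:debias}, the bias is at most $C\|f\|_*/\Lambda$. Let $\Lambda\to\infty$ so slowly that $C_\Lambda/M\to0$.
\end{proof}

\subsection{A convex estimator of the cost}

\begin{assumption}[Linear parameterization]\label{a:param}
On $\cS_1$ we have $q=\sum_k\bar\theta_kq_k$ and $w=\sum_k\bar\theta_kw_k$. The true parameter $\bar\theta$ lies in a known closed, bounded, convex subset $\Theta$ of a Euclidean space or of $\ell^2$. The features are known, and each $w_k$ is symmetric and vanishes for $|p-p'|>b(1)$. The sums $n_k$ of the $C^{4\nu+1}$ norms of $q_k$ and $w_k$ on $\cS_1$ satisfy $\sum_kn_k^2<\infty$.
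\end{assumption}

Let $U_{t,k}$ be the function $U_t$ formed from $q_k$ and $w_k$. Let $\Phi^i$ be the matrix whose $k$th column is $\sum_{t\ge2}H_t^T\nabla_iU_{t,k}(z_t)$. Then \eqref{eq:kkt} reads $\bar u^i+\Phi^i\bar\theta=0$. With exact trajectories one would solve the normal equations
\begin{equation}\label{eq:normal}
G\bar\theta+c=0,\qquad G=\frac1M\sum_i(\Phi^i)^T\Phi^i,\qquad c=\frac1M\sum_i(\Phi^i)^T\bar u^i,
\end{equation}
as in \cite{keshavarz,molloy}. In finite dimension, the stationarity conditions have a unique solution exactly when $G\succ0$.

\begin{lemma}\label{lem:gram}
Under Assumptions~\ref{a:sensor}--\ref{a:param} with $K\ge K_*$, there are unbiased estimators $\hat{\bm G},\hat{\bm c}$, computed from the unordered noisy snapshots, with
\[
\mE\big[\|\hat{\bm G}-G\|_F^2+|\hat{\bm c}-c|^2\big]\le C/M .
\]
In finite dimension, their errors multiplied by $\sqrt M$ are jointly asymptotically normal.
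\end{lemma}

\begin{proof}
Each column of $\Phi^i$ is a function of $z^i$ plus a sum over $j\ne i$ of functions of $(z^i,z^j)$. By Lemma~\ref{lem:basic}(b), $\bar u^i$ is linear in the differences $z_t^i-z_1^i$. Thus $G_{kk'}$ is a sum of expressions \eqref{eq:F} of orders one, two and three, and $c_k$ is a sum of such expressions of orders one and two.

A term is nonzero only if every other agent in it is within interaction range of agent $i$ at some time. Its points then have diameter at most a constant $C_3$. Multiply the summands by a fixed smooth cutoff with bounded derivatives, which equals one when the diameter is at most $C_3$ and the points of each frame $t$ lie in $T_t\cS$. Choose it to be supported where the diameter is at most $C_3+1$ and these points lie in $T_t\cS_{1/2}$. This leaves $G$ and $c$ unchanged. The resulting functions have $\|\cdot\|_*$ norms at most $Cn_kn_{k'}$ and $Cn_k$, respectively. Apply Theorem~\ref{thm:main} and sum over $k,k'$.
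\end{proof}

We define $\hat{\bm\theta}$ as the solution of least norm of the convex problem
\begin{equation}\label{eq:qp}
\underset{\theta\in\Theta}{\text{minimize}}\quad|\hat{\bm G}\theta+\hat{\bm c}|^2 .
\end{equation}
A solution exists because $\Theta$ is weakly compact and the objective is continuous and convex.

\begin{theorem}[Rate and asymptotic normality]\label{thm:ioc}
Let Assumptions~\ref{a:sensor}--\ref{a:param} hold with $K\ge K_*$.
\begin{enumerate}[(a)]
\item Without any rank condition, the true controls are nearly stationary for the estimated cost:
\[
\mE\Big[\frac1M\sum_i|\bar u^i+\Phi^i\hat{\bm\theta}|^2\Big]\le\frac{C}{\sqrt M}.
\]
\item If the parameter is finite-dimensional and $G\succeq\kappa I$ with $\kappa>0$, then
\[
\mE\big[|\hat{\bm\theta}-\bar\theta|^2\big]\le\frac{C}{\kappa^2M}.
\]
\item If, in addition, $\kappa$ and $\bar\theta$ are fixed as $M\to\infty$, and $\bar\theta$ is interior to $\Theta$, then $\sqrt M(\hat{\bm\theta}-\bar\theta)$ is asymptotically normal.
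\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bm e=\sup_{\theta\in\Theta}|(\hat{\bm G}-G)\theta+\hat{\bm c}-c|$. By Lemma~\ref{lem:gram}, $\mE[\bm e^2]\le C/M$. By \eqref{eq:normal} and the optimality of $\hat{\bm\theta}$,
\[
|G(\hat{\bm\theta}-\bar\theta)|=|G\hat{\bm\theta}+c|\le|\hat{\bm G}\hat{\bm\theta}+\hat{\bm c}|+\bm e\le|\hat{\bm G}\bar\theta+\hat{\bm c}|+\bm e\le2\bm e .
\]
This gives (b). The average in (a) equals $(\hat{\bm\theta}-\bar\theta)^TG(\hat{\bm\theta}-\bar\theta)\le2\bm e\diam\Theta$, which gives (a).

For (c), with probability tending to one, $\hat{\bm G}$ is invertible and $-\hat{\bm G}^{-1}\hat{\bm c}\in\Theta$. On this event,
\[
\sqrt M(\hat{\bm\theta}-\bar\theta)=-\hat{\bm G}^{-1}\sqrt M\big((\hat{\bm G}-G)\bar\theta+\hat{\bm c}-c\big).
\]
The matrices $G^{-1}$ are bounded, and $\hat{\bm G}^{-1}-G^{-1}\to0$ in probability. The claim follows from Lemma~\ref{lem:gram}.
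\end{proof}

\begin{remark}
With Proposition~\ref{prop:gauss} in place of Theorem~\ref{thm:main}, the same proof gives $\mE[\bm e^2]\to0$. Hence, if $G\succeq\kappa I$ for a fixed $\kappa>0$, the modified estimator is consistent under Gaussian noise.
\end{remark}

\begin{remark}
The size of \eqref{eq:qp} is independent of $M$, and the forward problem is never solved. For finitely many features, forming $\hat{\bm G}$ and $\hat{\bm c}$ takes a number of kernel evaluations that is polynomial in $M$. However, the order $l_0$ in \eqref{eq:Ustat} can be large, and the constants can grow very rapidly with it. We make no claim that the construction is practical as it stands.
\end{remark}

\section{On the sharpness of the rate and the assumptions}\label{sec:lower}

We now show that the rate cannot be improved, and that neither Assumption~\ref{a:sep} nor the growth condition in Assumption~\ref{a:noise} can simply be removed. Take scalar agents with $A=B=L=1$, $N=2$, $q=0$ and $w(p,p')=\theta W(p-p')$. By \emph{tracked data} we mean the noisy points together with their labels. The \emph{risk} of an estimator is its worst-case mean absolute error over the given class of crowds.

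\begin{theorem}\label{thm:lower}
For each statement below there are a smooth, even, compactly supported $W$, an interval $\Theta$, and, for all large even $M$, a class of globally optimal crowds of bounded density with $G\ge1/4$, for which the statement holds.
\begin{enumerate}[(a)]
\item Assumptions~\ref{a:sep} and~\ref{a:noise} hold, and every estimator has risk at least $C^{-1}M^{-1/2}$, even with tracked data.
\item Assumption~\ref{a:noise} holds, but Assumption~\ref{a:sep} does not. Every estimator based on unordered snapshots has risk at least $C^{-1}M^{-1/4}$, whereas tracked data allow the risk $CM^{-1/2}$.
\item Assumption~\ref{a:sep} holds and the noise is standard Gaussian. Every estimator has risk at least $\exp(-C\sqrt{\log M})$, even with tracked data.
\end{enumerate}
\end{theorem}

Part (b) has the same origin as the slow rates for overfitted mixtures \cite{chen}, and part (c) uses moment matching as in \cite{wuyang}.

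\begin{proof}
We take $W\ge0$ supported in $[-5,5]$, and arrange the agents in $M/2$ pairs whose centres are $20$ apart. Consider one pair in isolation, with signed initial and final gaps $r_1$ and $r_2$. Its centre stays fixed at the optimum, and $r_2$ minimizes
\begin{equation}\label{eq:pair}
\tfrac14(r_2-r_1)^2+\theta W(r_2).
\end{equation}
All gaps below are at most $3$, so different pairs do not interact. Since $W\ge0$, these solutions are globally optimal for \eqref{eq:forward}. The number $G$ is the average of $W'(r_2)^2$ over the pairs.

We use the two-point bound: if the data laws under two parameter values have total variation distance at most $1/2$, then the risk is at least a quarter of the distance between the values. This also applies when the initial states are drawn from priors.

\emph{Parts (a) and (b).} Choose $W(r)\ge2-|r|/2$, with equality for $1/2\le|r|\le3$, and let $\Theta=[1/2,2]$. For $0\le r_1\le1$, replacing $W$ by $2-|r|/2$ in \eqref{eq:pair} gives a lower bound that is minimized at $r_2=r_1+\theta$ and is exact there. So this $r_2$ is optimal, and $G=1/4$.

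Let the noise have the density $\varpi(y)=(1+|y|)e^{-|y|}/4$. Then $\varphi(\xi)=(1+\xi^2)^{-2}$ and $|\varpi'|,|\varpi''|\le\varpi$. Consequently, uniformly in $y$ and for $|h|\le1$,
\begin{equation}\label{eq:ratio}
\frac{\varpi(y-h)}{\varpi(y)}=1-h\frac{\varpi'(y)}{\varpi(y)}+O(h^2).
\end{equation}
Compare $(\theta,r_1)=(1,r_0)$ with $(\theta,r_1)=(1-\delta,r_0+\delta)$, in every pair. The second frames coincide. In the first frame, the two agents of each pair are shifted by $\pm\delta/2$.

For (a), take $r_0=1/2$. By \eqref{eq:ratio}, the $\chi^2$-divergence for one tracked pair is $O(\delta^2)$. For the crowd it is at most $(1+C\delta^2)^{M/2}-1$. Choose $\delta$ to be a small multiple of $M^{-1/2}$.

For (b), take $r_0=0$. Reveal which observations belong to which pair, but list the two first-frame observations of each pair in random order. The unordered snapshots are a function of these data. The likelihood ratio of a pair is the average over its two orders, and the linear terms in \eqref{eq:ratio} cancel. The ratio is thus $1+O(\delta^2)$, and the $\chi^2$-divergence is $O(\delta^4)$. Choose $\delta$ to be a small multiple of $M^{-1/4}$. With tracked data, Lemma~\ref{lem:debias} applies directly to the labelled tuples that define $G$ and $c$, since it needs only bounded density. The proof of Theorem~\ref{thm:ioc}(b) then gives the risk $CM^{-1/2}$.

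\emph{Part (c).} Choose $W$ such that, for $1<r\le2$,
\[
-2W'(r)=\phi(r):=1+e^{-\sqrt x}\sin x,\qquad x=\frac1{r-1}.
\]
This is possible because $\phi-1$ vanishes to infinite order at $r=1$. Fix $0<\theta_0\le1/4$ with $\theta_0\sup|W''|<1/2$, and let $\Theta=[\theta_0/2,\theta_0]$. Then \eqref{eq:pair} is strictly convex, so $r_2\in(1,2]$ is optimal exactly when $r_1=r_2-\theta\phi(r_2)$.

Put $k=\lceil\log M\rceil$, $\delta=\frac12\exp(-\sqrt{2\pi k+\pi/2})$ and $\theta_1=\theta_0/(1+\delta)$. For $j=1,\ldots,k$, we have $\phi=1$ at $x=2\pi j$, and $\phi=1+\delta$ at some $x\in(2\pi j,2\pi j+\pi/2)$. This gives two interlacing sets of $k$ values of $r_2$. On the first, $\theta_0\phi=\theta_0$. On the second, $\theta_1\phi=\theta_0$.

The divided difference on these $2k$ nodes has coefficients of alternating sign, and it annihilates polynomials of degree at most $2k-2$. Normalizing its positive and negative parts gives probability measures $\pi_0,\pi_1$ on the two sets whose moments agree up to that degree.

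Under $\theta_0$, draw the final gaps independently from $\pi_0$, and under $\theta_1$ from $\pi_1$. In both cases $r_1=r_2-\theta_0\ge3/4$ and $G\ge1/4$. In both cases the four tracked coordinates of a pair equal the same fixed vector plus $r_2$ times the unit vector $(1,-1,1,-1)/2$. The total variation distance for one pair is therefore that between $\pi_0*\mathcal N(0,1)$ and $\pi_1*\mathcal N(0,1)$.

The density of such a mixture relative to $\mathcal N(0,1)$ is $\sum_jm_j\mathrm{He}_j/j!$, where $m_j\in[0,2^j]$ are the moments and $\mathrm{He}_j$ are the Hermite polynomials. By orthogonality, the distance is at most
\[
\Big(\sum_{j\ge2k-1}\frac{4^j}{j!}\Big)^{1/2}=o(1/M).
\]
The distance for the whole crowd thus tends to zero, while $\theta_0-\theta_1\ge\theta_0\delta/2\ge\exp(-C\sqrt{\log M})$.
\end{proof}

\begin{remark}
In the example for (a), multiply the noise by a large factor $\varsigma$. Since $|\varpi'|\le\varpi$, the likelihoods of the two orders of a pair differ by a factor $1+O(1/\varsigma)$. Any tracker then links a given pair correctly with probability at most $1/2+O(1/\varsigma)$. Theorems~\ref{thm:main} and~\ref{thm:ioc} still apply for every fixed $\varsigma$.
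\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have studied IOC for one crowd of indistinguishable agents with short-range interactions. When the agents keep a minimum distance, optimality forces a gap between the true pairing and all others, and this makes the pairing local. Under known ordinary smooth noise, smooth local trajectory statistics can then be estimated without bias from unpaired snapshots. Under the usual rank condition, the cost follows from a convex problem at the rate $M^{-1/2}$. For state snapshots, no convexity of the forward problem is needed. For position snapshots, we assumed a start from rest and quadratic growth of the cost.

Several questions remain open. The most important for applications is to find estimators with moderate constants. Others are to determine the exact rate when agents may come arbitrarily close, and to allow process noise or interactions that do not derive from a common cost.

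\begin{thebibliography}{99}

\bibitem{bayati}
M.~Bayati, D.~Shah, and M.~Sharma.
Max-product for maximum weight matching: convergence, correctness, and LP duality.
\emph{IEEE Transactions on Information Theory}, 54(3):1241--1251, 2008.

\bibitem{brenier}
Y.~Brenier, U.~Frisch, M.~H\'enon, G.~Loeper, S.~Matarrese, R.~Mohayaee, and A.~Sobolevski\u{\i}.
Reconstruction of the early Universe as a convex optimization problem.
\emph{Monthly Notices of the Royal Astronomical Society}, 346(2):501--524, 2003.

\bibitem{chen}
J.~Chen.
Optimal rate of convergence for finite mixture models.
\emph{The Annals of Statistics}, 23(1):221--233, 1995.

\bibitem{fan}
J.~Fan.
On the optimal rates of convergence for nonparametric deconvolution problems.
\emph{The Annals of Statistics}, 19(3):1257--1272, 1991.

\bibitem{hao}
B.~Hao, M.~Maggioni, and M.~Zhong.
Learning interaction kernels from collective steady states.
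arXiv:2609.12004, 2026.

\bibitem{janson}
S.~Janson.
Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs.
\emph{The Annals of Probability}, 16(1):305--312, 1988.

\bibitem{kalman}
R.~E. Kalman.
When is a linear control system optimal?
\emph{Journal of Basic Engineering}, 86(1):51--60, 1964.

\bibitem{keshavarz}
A.~Keshavarz, Y.~Wang, and S.~Boyd.
Imputing a convex objective function.
In \emph{IEEE International Symposium on Intelligent Control}, pages 613--619, 2011.

\bibitem{ll}
G.~Lambrecht and M.~Lauri\`ere.
Inverse problems for costs and controls in LQG MFGs via mean field trajectories.
arXiv:2606.09302, 2026.

\bibitem{liao}
J.~Liao, E.~X. Fang, Z.~Yang, and V.~Tarokh.
Uncovering incentives in large populations: statistical foundations of inverse mean-field games.
arXiv:2612.20665, 2026.

\bibitem{molloy}
T.~L. Molloy, J.~J. Ford, and T.~Perez.
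Finite-horizon inverse optimal control for discrete-time nonlinear systems.
\emph{Automatica}, 87:442--446, 2018.

\bibitem{nakamura}
T.~Nakamura.
Corrected score function for errors-in-variables models: methodology and application to generalized linear models.
\emph{Biometrika}, 77(1):127--137, 1990.

\bibitem{villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem{wrz}
Z.~Wang, A.~Ringh, and H.~Zhang.
Consistent inverse optimal control for infinite time-horizon discounted nonlinear systems under noisy observations.
arXiv:2602.07874, 2026.

\bibitem{wzr}
Z.~Wang, H.~Zhang, and A.~Ringh.
Consistent inverse optimal control for discrete-time nonlinear stochastic systems.
arXiv:2511.22579, 2025.

\bibitem{weilu}
V.~Wei and F.~Lu.
Learning interacting particle systems from unlabeled data.
arXiv:2604.02581, 2026.

\bibitem{wuyang}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
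\emph{The Annals of Statistics}, 48(4):1981--2007, 2020.

\bibitem{zr}
H.~Zhang and A.~Ringh.
Inverse linear-quadratic discrete-time finite-horizon optimal control for indistinguishable homogeneous agents: a convex optimization approach.
arXiv:2109.01040, 2021.

\bibitem{zr2}
H.~Zhang and A.~Ringh.
Statistically consistent inverse optimal control for discrete-time indefinite linear-quadratic systems.
arXiv:2212.08426, 2022.

\end{thebibliography}

\end{document}
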